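# A Short Proof of the Convergence Rates for Minimum Fisher Information Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on an interval can be estimated from finitely many moments by minimizing the Fisher information. Noll obtained uniform convergence rates for this method by convex duality. We give a direct proof, based on an integration by parts, the Cauchy–Schwarz inequality and Parseval's identity. Let the density be strictly positive, periodic and of class $C^k$, $k\ge3$, with vanishing derivative at the endpoints. If its Fourier coefficients up to order $n$ are known within $\epsilon\le1$ and matched with tolerance $\epsilon$, the uniform error is $\mathcal O(n^{2-k}+\epsilon^{1/2})$. This contains Noll's rates for Fourier data and gives his result for time series. For nonperiodic densities the same proof covers Chebyshev moments and exact power moments. For power moments matched with a tolerance, we show that the rate $\epsilon^{1/2}$ can fail.

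*AMS subject classification:* 62M15, 41A25.
*Keywords and phrases:* Fisher information, moment matching, spectral density estimation.

## 1 Introduction

Suppose that a density $f$ on $T=[t_0,t_1]$ is to be recovered from measurements $c=(c_0,\dots,c_n)$ of its moments

$$b_j=\int_T a_j(t)f(t)\,dt,\qquad j=0,\dots,n, \tag{1.1}$$

where the $a_j$ are trigonometric or algebraic polynomials and $a_0=1$. In time series analysis, $f$ is a spectral density, $a_j(t)=e^{ijt}$, and the $c_j$ are sample autocovariances. Borwein, Lewis, Limber and Noll [1, 2] studied the estimate which fits the data and has the least *Fisher information*

$$I(x)=\int_T\frac{x'(t)^2}{x(t)}\,dt. \tag{1.2}$$

At a zero of $x$, the integrand is read as $0$ if $x'=0$ and as $+\infty$ otherwise. With $A_nx=(\int_Ta_jx)_{j=0}^n$ and a tolerance $\epsilon\ge0$, the estimate is a solution $x_{n,\epsilon,c}$ of

$$(P_{n,\epsilon,c})\qquad
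\begin{array}{ll}
\text{minimize}& I(x)\\
\text{subject to}& x\ge0\text{ absolutely continuous},\quad \|A_nx-c\|\le\epsilon .
\end{array}$$

Here $\|\cdot\|$ is any of the $p$-norms, $1\le p\le\infty$. For exact data $c=b^n:=(b_0,\dots,b_n)$ we write $(P_{n,\epsilon})$ and $x_{n,\epsilon}$. If also $\epsilon=0$, we write $(P_n)$ and $x_n$.

Rates of convergence are due to Noll [10]. Consider Fourier data, and let $f\in C^k_{\rm per}(-\pi,\pi)$ be strictly positive with $f'(\pm\pi)=0$. His main deterministic result [10, Theorem 3.9] states that, for bounded $\epsilon$,

$$\begin{aligned}
\|x_n-f\|_\infty&=\mathcal O(n^{1-k/2}), && k\ge3,\\
\|x_{n,\epsilon}-f\|_\infty&=\mathcal O\big((n^{2-k}+\epsilon)^{1/2}\big), && k\ge3,\\
\|x_{n,\epsilon,c}-f\|_\infty&=\mathcal O\big((n^{3-k}\log n+\epsilon)^{1/2}\big), && k\ge4.
\end{aligned}\tag{1.3}$$

In the last line the program uses the maximum norm, and $\|c-b^n\|_\infty\le\epsilon$. The proof rests on the duality theory of [2], including the strict positivity of the minimizer. The dual constraint is a Riccati boundary value problem, and much of the work goes into constructing nearly optimal solutions of it with bounded multipliers. We are not aware of a later proof.

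We show that, under the same assumptions on $f$, for every $k\ge3$ and all data with $\|c-b^n\|\le\epsilon$,

$$\|x_{n,\epsilon,c}-f\|_\infty\le K\,(n^{2-k}+\epsilon^{1/2}+\epsilon). \tag{1.4}$$

This implies all of (1.3). It doubles the exponent of $n$ in the first two lines, and it removes the logarithm and the extra derivative from the third. All we use about the minimizer $x$ is that it is feasible and that $I(x)\le I(f)$. No dual program appears, and the only function to be approximated is one fixed function $V$, for which a Fourier partial sum suffices.

The ingredients are known, and our contribution is to combine them for this problem. The identity in Lemma 2.1 is a form of Jacobi's classical ground state substitution. In statistics it appears in Huber's treatment of least informative distributions [6, Chapter 4] and in Hyvärinen's score matching [7]. Lemma 2.2 is an elementary relative of the inequalities of Shimizu [11] and of Ley and Swan [9]. The scheme of bounding a Bregman distance by expressing a subgradient through the measurements comes from regularization theory. See Burger and Osher [3], Grasmair, Haltmeier and Scherzer [4] for constrained problems, and Hofmann [5] for approximate representations. Noll's Lemma 3.3 also involves a relative Fisher information, but with the roles of $x$ and $f$ exchanged. He expands $I$ at the minimizer, while we expand it at $f$, which is smooth and positive by assumption.

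Section 2 contains two lemmas on the relative Fisher information. Section 3 proves (1.4) and treats algebraic moments, where two statements of [10] need a correction. Section 4 deals with stationary time series.

## 2 Relative Information

In this Section, $f\in C^2(T)$ satisfies the standing assumption of [10, Section 2]:

$$f>0\ \text{ on }T,\qquad f'(t_0)=f'(t_1)=0. \tag{2.1}$$

Put

$$s=f'/f,\qquad V=2s'+s^2 .$$

Let $x\ge0$ be absolutely continuous with $I(x)<\infty$, so that $x'=0$ almost everywhere on $\{x=0\}$. Its Fisher information relative to $f$ is

$$J(x)=\int_{\{x>0\}}\frac{(x'-sx)^2}{x}\ \ge0 .$$

**Lemma 2.1** *We have*

$$J(x)=I(x)-I(f)+\int_TV\,(x-f). \tag{2.2}$$

**Proof.** Expand the square and integrate by parts, using $s(t_0)=s(t_1)=0$:

$$J(x)=I(x)-2\int_Tsx'+\int_Ts^2x=I(x)+\int_TVx .$$

Now subtract the same formula for $x=f$, where $J(f)=0$. □

**Lemma 2.2** *With $|T|=t_1-t_0$,*

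$$\|x-f\|_\infty\le\frac{\max f}{\min f}\left(\frac1{|T|}\Big|\int_T(x-f)\Big|+\Big(J(x)\int_Tx\Big)^{1/2}\right). \tag{2.3}$$

**Proof.** Choose $\tau\in T$ at which $x-f$ equals its mean value. The function $w=(x-f)/f$ has derivative $(x'-sx)/f$. Hence

$$\|w\|_\infty\le|w(\tau)|+\int_T|w'|\le\frac1{\min f}\left(\frac1{|T|}\Big|\int_T(x-f)\Big|+\int_T|x'-sx|\right).$$

The last integrand vanishes almost everywhere on $\{x=0\}$, so by Cauchy–Schwarz its integral is at most $(J(x)\int_Tx)^{1/2}$. Finally, $x-f=fw$. □

**Notation**

From now on $k\ge3$ is an integer. We treat two cases together.

**(F)** *Fourier moments.* Here $T=[-\pi,\pi]$, $a_j(t)=e^{ijt}$ and $f\in C^k_{\rm per}(-\pi,\pi)$.

**(C)** *Chebyshev moments.* Here $T$ is any compact interval, $f\in C^k(T)$, and $a_j$ is the polynomial of degree $j$ defined by

$$a_j(\varphi(\theta))=\cos j\theta,\qquad \varphi(\theta)=\tfrac12(t_0+t_1)+\tfrac12|T|\cos\theta .$$

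The constants $C,K,L$ depend only on $f$, $k$ and $T$.

## 3 Convergence Rates

We first approximate $V$ by a combination of the weights $a_j$.

**Lemma 3.1** *Assume (2.1) and either (F) or (C). For every $n\ge1$ there is a function $q_n=\operatorname{Re}\sum_{j=0}^n\lambda_ja_j$ with*

$$\int_T|V-q_n|\le L\,n^{2-k},\qquad \sum_{j=0}^n|\lambda_j|\le L .$$

**Proof.** Let $g=V$ in case (F) and $g=V\circ\varphi$ in case (C). Then $g$ is real, $2\pi$-periodic and of class $C^{k-2}$. By Parseval's identity, its Fourier coefficients $g_j$ satisfy

$$B^2:=\sum_{j\in\mathbb Z}|j|^{2(k-2)}|g_j|^2<\infty .$$

Let $S_ng$ be the $n$th Fourier partial sum. Since $k-2\ge1$, Cauchy–Schwarz gives

$$\sum_{j\ne0}|g_j|\le\frac{\pi}{\sqrt3}B,\qquad
\int_{-\pi}^{\pi}|g-S_ng|\le2\pi\Big(\sum_{|j|>n}|g_j|^2\Big)^{1/2}\le2\pi B\,n^{2-k}.$$

Take $\lambda_0=g_0$ and $\lambda_j=2g_j$ for $j\ge1$. In case (F), $q_n=S_ng$ and we are done. In case (C), $g$ is even, so $q_n\circ\varphi=S_ng$. The substitution $t=\varphi(\theta)$, with $|\varphi'|\le|T|/2$, gives the claim. □

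**Theorem 3.2** *Assume (2.1) and either (F) or (C), with $k\ge3$. Let $n\ge1$, $\epsilon\ge0$ and $\|c-b^n\|\le\epsilon$. Then every optimal solution $x$ of $(P_{n,\epsilon,c})$ satisfies*

$$\|x-f\|_\infty\le K\,(n^{2-k}+\epsilon^{1/2}+\epsilon). \tag{3.1}$$

*More generally, (3.1) holds for every absolutely continuous $x\ge0$ with*

$$I(x)\le I(f),\qquad \Big|\int_Ta_j\,(x-f)\Big|\le2\epsilon\quad(j=0,\dots,n). \tag{3.2}$$

**Proof.** The function $f$ is feasible, and every $p$-norm dominates the maximum norm. Hence an optimal solution satisfies (3.2).

Assume (3.2) and put $D=\|x-f\|_\infty$. By Lemmas 2.1 and 3.1,

$$J(x)\le\int_T(V-q_n)(x-f)+\int_Tq_n\,(x-f)\le L\,(n^{2-k}D+2\epsilon).$$

As $a_0=1$, we have $|\int_T(x-f)|\le2\epsilon$ and $\int_Tx\le b_0+2\epsilon$. Inserting these three bounds in (2.3) and squaring, we get

$$D^2\le C(1+\epsilon)\,(n^{2-k}D+\epsilon).$$

For $\alpha,\beta\ge0$, the inequality $D^2\le\alpha D+\beta$ implies $D\le\alpha+\beta^{1/2}$. Therefore

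$$D\le C(1+\epsilon)\,n^{2-k}+\big(C(\epsilon+\epsilon^2)\big)^{1/2},$$

and (3.1) follows because $n^{2-k}\le1$. □

**Remark.** For bounded $\epsilon$, the right side of (3.1) is $\mathcal O((n^{4-2k}+\epsilon)^{1/2})$. Since $n^{4-2k}\le n^{2-k}\le n^{3-k}\log n$ for $n\ge2$, all three estimates (1.3) follow. This completes the proof of [10, Theorem 3.9].

The next statement contains [10, Corollary 3.10] and [10, Theorem 3.11(1)].

**Corollary 3.3** *Assume (2.1) and $k\ge3$.*

*(a) In case (F) or (C), let $c^n=(c_0,\dots,c_n)$ satisfy $\|c^n-b^n\|\le\epsilon$ for all $n$. If $x$ minimizes $I$ subject to $\|A_nx-c^n\|\le\epsilon$ for all $n$, then $\|x-f\|_\infty\le K(\epsilon^{1/2}+\epsilon)$.*

*(b) For $f\in C^k(T)$ and the weights $a_j(t)=t^j$, we have $\|x_n-f\|_\infty\le Kn^{2-k}$.*

**Proof.** In (a), condition (3.2) holds for every $n$, and we let $n\to\infty$. In (b), the monomials and the Chebyshev polynomials of degree at most $n$ span the same space, so they define the same program $(P_n)$. □

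Parts (2) and (3) of [10, Theorem 3.11] assert the last two lines of (1.3) for $a_j(t)=t^j$. The proof given there passes to the Chebyshev basis, and for that basis Theorem 3.2 gives both estimates. When $\epsilon>0$, however, a change of basis changes the feasible set. For the monomials themselves the two estimates are false, as the following example shows on taking $\alpha<1/2$ and $n$ large. This reflects the well known instability of the Hausdorff moment problem (see Talenti [12]). The example is not used elsewhere in the paper.

**Proposition 3.4** *Let $T=[-1,1]$, $a_j(t)=t^j$, $k\ge3$ and $\alpha>0$. There exist $f\in C^k(T)$ satisfying (2.1), a constant $\delta>0$ and positive tolerances $\epsilon_m\to0$ such that, for all $n$ and $m$, every optimal solution $x$ of $(P_{n,\epsilon_m})$ satisfies $\|x-f\|_\infty\ge\delta\,\epsilon_m^{\alpha}$.*

**Proof.** Fix an integer $N\ge(2k+1)/\alpha$. Let $\chi$ be the $N$th derivative of a nonzero smooth function with compact support in $(1,2)$, scaled so that $|\chi|\le1/2$. For $m\ge2$ put

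$$h_m=2^{-m},\qquad u_m(t)=h_m^{k+1}\chi(t/h_m),\qquad \epsilon_m=2(2h_m)^N\le1 .$$

The $u_m$ are supported in the disjoint intervals $(h_m,2h_m)$, and their $C^k$ norms are $\mathcal O(h_m)$. Thus $f=1+\sum_m u_m$ is of class $C^k$ and satisfies (2.1).

The moment $\int_T t^ju_m$ vanishes for $j<N$ and has modulus at most $(2h_m)^j$ for $j\ge N$. These bounds add up to at most $\epsilon_m$, so $f-u_m$ is feasible for $(P_{n,\epsilon_m})$. By (2.2) and $J(x)\ge0$,

$$\|V\|_1\|x-f\|_\infty\ge I(f)-I(x)\ge I(f)-I(f-u_m)=\int_T\frac{u_m'^2}{1+u_m}\ge\frac23\|\chi'\|_2^2\,h_m^{2k+1}.$$

The right side is a fixed positive multiple of $\epsilon_m^{(2k+1)/N}$, and $\epsilon_m^{(2k+1)/N}\ge\epsilon_m^\alpha$. □

**Remarks.** 1) A logarithmic rate does hold for power moments. Let $f\in C^k(T)$ satisfy (2.1), let $\|c-b^n\|\le\epsilon$, and let $x$ solve $(P_{n,\epsilon,c})$ with $a_j(t)=t^j$. By the three term recurrence, the moduli of the coefficients of the $j$th Chebyshev polynomial on $T$ add up to at most $R^j$, for some $R>1$. For $0<\epsilon\le R^{-2}$, let $d\ge1$ be the largest integer with $d\le n$ and $R^d\le\epsilon^{-1/2}$. Then $x$ satisfies (3.2) in case (C), with $d$ and $\epsilon^{1/2}$ in place of $n$ and $\epsilon$. Hence

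$$\|x-f\|_\infty=\mathcal O\big(n^{2-k}+(\log(1/\epsilon))^{2-k}\big).$$

2) The term $\epsilon$ in (3.1) matters only for large tolerances, and there it is needed. In case (F), with the maximum norm and $\epsilon\ge b_0$, the constant $(b_0+\epsilon)/2\pi$ is optimal for $(P_{n,\epsilon})$.

3) We have not used uniqueness of optimal solutions. Their existence (see [2]) follows from the direct method whenever $f$ is feasible. Indeed, $I(x)=4\int_T((\sqrt x)')^2$, so the square roots of a minimizing sequence are bounded in $H^1(T)$. A subsequence converges weakly and uniformly, and the square of its limit is optimal.

## 4 Stochastic Convergence

Consider a real or complex moving average process

$$X_t=\sum_{j\in\mathbb Z}\psi_jZ_{t-j},\qquad\sum_{j\in\mathbb Z}|\psi_j|<\infty, \tag{4.1}$$

where the $Z_t$ are independent and identically distributed with mean zero and finite variance. Its autocovariances $E(X_{t+j}X_t^*)$ are the Fourier moments $b_j$ of its spectral density $f$. Here $^*$ denotes complex conjugation.

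As in [10, Section 4], $n$ now denotes the sample size and $h$ the highest lag used. With $\bar X_n$ the sample mean, the data are $b(n)=(\hat\gamma_n(0),\dots,\hat\gamma_n(h))$, where

$$\hat\gamma_n(j)=\frac1n\sum_{t=1}^{n-j}(X_{t+j}-\bar X_n)(X_t-\bar X_n)^* .$$

**Theorem 4.1** *Suppose the spectral density $f$ of (4.1) is strictly positive and of class $C^k_{\rm per}$, $k\ge3$. If the process is not real, assume also $f'(\pm\pi)=0$. Fix $h\ge1$ and $\epsilon>0$. Then almost surely, for all sufficiently large $n$,*

$$\|x_{h,\epsilon,b(n)}-f\|_\infty\le K\,(h^{2-k}+\epsilon^{1/2}+\epsilon), \tag{4.2}$$

*with the constant $K$ of Theorem 3.2. Moreover, (4.2) holds on events whose probability tends to $1$ as $n\to\infty$.*

**Proof.** For a real process, $f$ is even and periodic, so $f'(\pm\pi)=0$. Thus (2.1) holds in either case.

We use Birkhoff's ergodic theorem in the following form [8, Chapter 10]: the averages of the shifts of an integrable function of an i.i.d. sequence converge almost surely to its expectation. Applied to $X_0$ and to $X_jX_0^*$, it gives $\bar X_n\to0$ and then $\hat\gamma_n(j)\to b_j$ almost surely. So the event $\|b(n)-b^h\|\le\epsilon$ occurs almost surely for all large $n$, and its probability tends to $1$. On this event Theorem 3.2 gives (4.2). □

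By the Remark after Theorem 3.2, this yields the bound $\mathcal O_P((h^{3-k}\log h+\epsilon)^{1/2})$ of [10, Theorem 4.1]. No central limit theorem is involved, so neither a fourth moment of $Z_t$ nor the alternative condition $\sum|j||\psi_j|^2<\infty$ is required.

**Remark.** In [10, Section 4] the standing assumption $f'(\pm\pi)=0$ is treated as automatic. For complex processes it is not: the spectral density of $Z_t+\frac i2Z_{t-1}$ is proportional to $\frac54+\sin t$.

Nor can the assumption be dropped from a bound uniform in $h$ and $\epsilon$. Suppose $\sigma:=s(\pm\pi)\ne0$. The right side of (2.2) then acquires the term $-2\sigma[x-f]_{-\pi}^{\pi}$. Let $r_h$ be the function $t$ minus its $h$th Fourier partial sum. The $r_h$ are uniformly bounded, and

$$A_hr_h=0,\qquad [r_h]_{-\pi}^\pi=2\pi,\qquad \|r_h\|_2\to0,\qquad \|r_h'\|_2^2=2\pi(2h+1).$$

For small $\rho>0$, the function $z=f-\rho\sigma r_h/h$ is positive, and it is feasible for $(P_{h,\epsilon,c})$ whenever $f$ is. In that case, apply the modified identity to an optimal $x$ and to $z$. As $h\to\infty$, we obtain

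$$(\|V\|_1+4|\sigma|)\,\|x-f\|_\infty\ge I(f)-I(z)\ge\frac{4\pi\sigma^2\rho-C\rho^2-o(1)}{h}.$$

With $\rho$ small and fixed, the error is therefore at least of order $1/h$, however small $\epsilon$ and however smooth $f$ may be.

## Conclusion

For a strictly positive $C^k$ density, $k\ge3$, with vanishing derivative at the endpoints, the convergence rates of the Fisher moment matching programs follow from expanding $I$ at the true density and truncating one Fourier series. For bounded $\epsilon$ the error is $\mathcal O(n^{2-k}+\epsilon^{1/2})$, both for Fourier moments of a periodic density and for Chebyshev moments. The time series result then needs only the consistency of the sample autocovariances.
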